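# On the linear spaces of functions in which quasiconvexity implies pseudoconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Carosi showed that a quasiconvex quadratic fractional function is pseudoconvex. For a fixed denominator these functions form a linear space, and the implication holds on every relatively open convex subset of the domain. We ask which other linear spaces have this property. We consider spaces of $C^1$ functions on an open convex subset of $\mathbb R^n$, $n\ge2$, which contain the constants and whose gradients span $\mathbb R^n$ at every point. Those of dimension at least four having the property are completely classified: there are three families, together with two exceptional cubic types in the plane. From dimension $n+3$ on, only ratios of quadratic functions with a common denominator remain, and the denominator is affine if the space contains the linear functions.

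**Keywords** Generalized Convexity, Fractional Programming, Quadratic Fractional Functions

**AMS Math. Subj. Class.** 90C26, 90C32, 26B25, 53A20

## 1 Introduction

Pseudoconvexity of the objective function guarantees that stationary points are global minima. Quasiconvexity is often easier to recognize, but it gives no such guarantee, as $t^3$ shows. It is therefore useful to know classes in which the two notions agree. Quadratic functions on open convex sets are the classical example [2], and Cambini and Carosi [5] proved the equivalence for the ratio of a quadratic and an affine function. Criteria for this and other fractional classes are given in [3, 4], and polynomials are studied in [1]. In all these works the form of the function is prescribed in advance.

The class in [5] has two further features. Once the denominator is fixed it is a linear space, so that objectives may be weighted and linear terms added. Moreover, the proof works line by line, so that the equivalence survives linear equality constraints. In this paper we study the converse question: *which linear spaces of functions make quasiconvexity and pseudoconvexity equivalent on all relatively open convex sets?*

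We answer it for spaces of $C^1$ functions which contain the constants and whose gradients span $\mathbb R^n$ at every point (Theorem 2). The answer covers all such spaces when $n\ge3$, and those of dimension at least four when $n=2$. In the plane it includes exceptions such as the span of $1,x_1x_2,x_1^3,x_2^3$ on the positive quadrant.

The result is then specialized to spaces containing the affine functions. If such a space has the property and contains two functions that are independent modulo affine ones, then it consists of quadratic fractional functions with a common denominator. In particular, no $C^1$ function can be adjoined to the class of [5].

The proof leads to maps taking lines to plane curves. Segre [10] studied surfaces with a two-parameter family of plane curves, and Lemma 5 is a $C^1$ counterpart of his characterization of the Veronese surface. Smooth or holomorphic maps of this kind from the plane to three-space were studied by Faran [6], Timorin [11], and Petrushchenko and Timorin [9]. The degree bound in Lemma 6 follows the idea of [11], and the smoothing argument is Járai's [7].

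Our exceptional spaces are the real forms of Faran's cubic map $(y_1^3:y_2^3:y_3^3:y_1y_2y_3)$. This map has a cubic dual and is not covered by the list in the arXiv version of [9]. For this reason we prove directly what is needed from that theory.

## 2 Preliminary Results

Throughout, $X\subset\mathbb R^n$ is nonempty, open and convex, with $n\ge2$, and $\mathcal P_d$ denotes the real polynomials of degree at most $d$.

**Definition 1** A linear space $V\subset C^1(X)$ is *regular* if it contains the constants and $\{\nabla f(x):f\in V\}=\mathbb R^n$ for all $x\in X$. It has *property (E)* if every $f\in V$ which is quasiconvex on a relatively open convex set $C\subset X$ is pseudoconvex on $C$, that is,
$$x,y\in C,\quad f(y)<f(x)\quad\Rightarrow\quad\nabla f(x)^T(y-x)<0 .$$

The same terms are used on intervals. A *chord* $L$ is a nonempty intersection of $X$ with a line, and $V_L$ is the space of restrictions to $L$, written in an affine parameter $t$. Any two points of $C$ lie on an open segment in $C$. Hence $V$ has property (E) if and only if every $V_L$ has it.

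**Lemma 1** *For a regular space $W$ on an open interval $I$ the following conditions are equivalent:*

*i) $W$ has property (E);*

*ii) if $g,h\in W$ and $h'\ne0$ on an open interval $J$, then $g'/h'$ is constant or strictly monotone on $J$;*

*iii) every nonzero $g\in W$ with $g(t_0)=g'(t_0)=0$ has a strict local extremum at $t_0$.*

*Proof.* i)⇒ii) Suppose that $\rho=g'/h'$ has a local extremum at $t_0$. Then $k=g-\rho(t_0)h$ is monotone near $t_0$ and $k'(t_0)=0$. Both $k$ and $-k$ are pseudoconvex there, so $k$ and $\rho$ are constant near $t_0$.

It follows that $\rho(a)=\rho(b)$ forces $\rho$ to be constant on $[a,b]$. Otherwise we would get a contradiction at the first point where $\rho$ attains an extreme value different from $\rho(a)$. Thus $\rho$ is monotone. An endpoint in $J$ of a maximal interval of constancy would be a local extremum, so there is none.

ii)⇒iii) By ii) and regularity, the interior of $\{g'=0\}$ is closed in $I$. Hence a nonzero $g$ vanishes on no subinterval. Choosing $h$ with $h'(t_0)\neq0$, we see that $g'/h'$ is strictly monotone near $t_0$, so $g'$ changes sign there.

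iii)⇒i) Let $g$ be nonconstant and quasiconvex on $J$. Its critical points are strict local extrema, hence global minima on $J$. So $g(s)<g(t)$ gives $g'(t)\ne0$, and then $g'(t)(s-t)<0$. ■

Condition iii) is unaffected when $W$ is multiplied by a positive $C^1$ function. By ii), the span of $1,t,\varphi$ satisfies it exactly when the $C^1$ function $\varphi$ is affine, strictly convex or strictly concave.

**Corollary 1** *Let $V$ be regular with property (E). A member of $V$ vanishing on a subsegment of a chord vanishes on that chord, and a member vanishing on a nonempty open set is zero. Moreover, $\dim V_L\in\{2,3\}$ for every chord, and $\dim V<\infty$.*

*Proof.* The first assertion was shown above and implies the second. On a segment where some member has no critical point, ii) and Rolle's theorem show that a member with three zeros vanishes. Thus $\dim V_L\le3$. Applying this along each coordinate, we see that a member vanishing on a sufficiently small grid of $3^n$ points is zero. ■

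We say that a chord has *degree at most $d$* if $\tilde rV_L\subset\mathcal P_d$ for some nonzero $\tilde r\in\mathcal P_d$. Normalizing $\tilde r$ shows that this condition passes to limits of chords.

**Lemma 2** *Let $V$ be regular and finite dimensional. Suppose that all chords close to a given chord through $x$ have degree at most $d$. Then near $x$*
$$rf=p_f\qquad\forall f\in V,\tag{1}$$
*where the polynomials $p_f\in\mathcal P_d$ have no common factor and $r=p_1$.*

*Proof.* Choose affine coordinates and a box around $x$ such that all coordinate lines meeting the box are among the given chords. We show by induction on the number of variables that each $f(t,y)$ is rational on the box.

Fix distinct $t_0,\dots,t_{2d}$. By induction the functions $f(t_k,\cdot)$ are rational. The $2d+1$ linear equations $P(t_k,y)=f(t_k,y)R(t_k,y)$ therefore have a nonzero polynomial solution $(P,R)$ of degree at most $d$ in $t$. For fixed $y$ write $\tilde rf=\tilde p$. Then $P\tilde r-R\tilde p$ has degree at most $2d$ and has $2d+1$ zeros. Hence $P=Rf$, and $R\neq0$.

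Taking a common denominator and cancelling common factors gives (1). On a generic line the $p_f$ keep their maximal degree and have no common complex root. On such a line $\tilde rp_f=r\tilde p_f$ forces $r$ to divide $\tilde r$, so $\deg p_f\le\deg\tilde p_f\le d$. ■

The last preliminary result concerns a single function. It is akin to the description of surfaces of order two [8], and rests on the classical fact that three skew lines determine a quadric.

**Theorem 1** *Let $\varphi$ be continuous on $X$, and convex or concave on each chord. If $\varphi$ is neither convex nor concave on $X$, then $\varphi=p/\ell$ or $\varphi=a\pm\sqrt D$, where $a,\ell\in\mathcal P_1$, $p,D\in\mathcal P_2$, and $\ell,D>0$ on $X$.*

*Proof.* Call a chord *null* if $\varphi$ is affine on it. Otherwise call it *positive* or *negative* according as $\varphi$ is convex or concave on it. Positive and negative chords exist, and they keep their sign under small perturbations. The points lying on chords of both signs form an open set; call them *mixed*.

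*Step 1: mixed points exist.* Suppose not. Take $x$ on a positive chord along which $\varphi$ is not affine near $x$, and take $y$ on a negative chord. All chords joining points near $x$ to points near $y$ are null. So near $x$ the function $\varphi$ is affine along an open cone of directions. It is then a polynomial there, with zero Hessian, a contradiction.

*Step 2: $\varphi$ is not affine near a mixed point.* Otherwise we may assume $\varphi=0$ on a ball $B$ around that point, and then $\varphi$ takes both signs on $X$. Let $O$ be the interior of the zero set. On a chord meeting $O$, the function does not change sign and its zeros form an interval. Thus $\varphi$ vanishes on the segments joining any zero to $B$, so every zero lies in $\overline O$. A segment whose endpoints have opposite signs contains a zero, and a small translate of it meets $O$. This is a contradiction.

*Step 3: the case $n=2$.* Take a mixed point as origin, with positive first axis and negative second axis. Through each point of a small neighbourhood $N$ pass a null chord of positive slope and one of negative slope, with slopes bounded away from $0$ and $\infty$. Lift them to lines along the graph, called $A$-lines and $B$-lines. If $N$ is small, every $A$-line meets every $B$-line.

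Distinct $A$-lines are skew. Indeed, suppose that two of them lie in a plane $H$. By Step 2, $H$ meets the graph over $N$ in a nowhere dense set. The $B$-lines through graph points outside $H$ must pass through a common point $z$ of the two $A$-lines. Two such $B$-lines span a plane $H'$, and the $A$-lines through graph points outside $H'$ also pass through $z$. A graph point outside $H\cup H'$ is then joined to $z$ by lines of both kinds, which is impossible.

Three $A$-lines therefore lie on a nonsingular ruled quadric $R(x,z)=0$. This quadric contains all $B$-lines, and hence the graph over $N$.

Suppose now that $R(x,\varphi(x))=0$ on a disc having $y\in X$ on its boundary. The function $\varphi$ is locally Lipschitz along chords. If $R_z(y,\varphi(y))=0$, expansion along the chords entering the disc would give $\nabla R(y,\varphi(y))=0$, which is impossible. So near this point the quadric is an analytic graph with indefinite Hessian. Consequently $y$ is mixed, and the graph near $y$ lies on a nonsingular quadric, necessarily the same one. It follows that the whole graph lies on the quadric and that $\varphi$ is analytic.

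*Step 4: the general case.* Let $0$ be mixed and $\varphi(0)=0$. Give each vector $v\ne0$ the sign of its chord through $0$. Call a plane through $0$ mixed if it contains vectors of both signs. By Step 3, on a mixed plane
$$\chi=Q+\lambda\chi+c\chi^2,\qquad\chi=\varphi-\delta,\tag{2}$$
with linear forms $\delta,\lambda$, a quadratic form $Q$ and a constant $c$. Hence
$$\varphi(tv)=\delta(v)t+Q(v)t^2+Q(v)\lambda(v)t^3+\big(Q(v)\lambda(v)^2+cQ(v)^2\big)t^4+\cdots$$
So $v$ has the sign of $Q(v)$, and for non-null $v$ the numbers $\delta(v),Q(v),\lambda(v),c$ do not depend on the plane. In particular $c$ is the same for all mixed planes.

Fix a positive $v_0$ and a basis of negative vectors. Near $v_0$, the functions $\delta,\lambda,Q$ are polynomials of degree at most two in each coordinate. By homogeneity they are forms of degrees $1,1,2$. These forms agree with the original functions on every mixed plane through $v_0$, hence at all negative vectors, hence on every mixed plane. Thus (2) holds on all non-null chords through $0$.

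If a null vector $v$ is a limit of non-null ones, (2) gives $Q(v)=0$. The sets $\{Q>0\}$ and $\{Q<0\}$ are connected in projective space, so they contain no null direction. By density, (2) holds on $X$.

If $c=0$, then $(1-\lambda)\chi=Q$. Here $1-\lambda$ has no zero in $X$, since $Q$ cannot vanish on an open part of $\{\lambda=1\}$. If $c\ne0$, then
$$\Big(\chi-\frac{1-\lambda}{2c}\Big)^2=D:=\frac{(1-\lambda)^2-4cQ}{4c^2}.$$
A zero of $D$ in $X$ would be a local minimum, giving $D\ge0$ on $\mathbb R^n$. By homogeneity this would force $cQ\le0$, whereas $Q$ is indefinite. Hence $D>0$ on $X$. ■

## 3 Generalized Convexity

This section is devoted to the following characterization.

**Theorem 2** *Let $V\subset C^1(X)$ be regular with $\dim V\ge4$, a bound which is automatic when $n\ge3$. Then $V$ has property (E) if and only if one of the following conditions holds:*

*a) $V\subset\mathcal P_2/r$, where $r\in\mathcal P_2$ is positive on $X$;*

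*b) $V\subset(\mathcal P_1+\mathbb R\varphi)/\psi$, where $\psi\in\mathcal P_1+\mathbb R\varphi$ is positive on $X$, and $\varphi$ is convex on $X$ and strictly convex on every chord with $\dim V_L=3$;*

*c) $V\subset(\mathcal P_1+\mathbb R\sqrt D)/\psi$, where $D\in\mathcal P_2$ and $\psi\in\mathcal P_1+\mathbb R\sqrt D$ are positive on $X$;*

*d) $n=2$ and $V=\mathcal C/r$, where $\mathcal C$ consists of the real polynomials in the complex span of*
$$\xi_1^3,\quad\xi_2^3,\quad\xi_3^3,\quad\xi_1\xi_2\xi_3\tag{3}$$
*and $r\in\mathcal C$ is positive on $X$. Here the $\xi_i$ are linearly independent affine functions with no zero in $X$, and either all are real, or one is real and two are complex conjugate.*

Case d) comes from a property of cubic forms. For complex binary cubics $g=\sum g_ky_1^{3-k}y_2^k$ consider the classical pairing
$$\langle Z,g\rangle=3Z_0g_3-Z_1g_2+Z_2g_1-3Z_3g_0 .$$
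It is nondegenerate, and a linear change of variables multiplies it by a constant. For a linear form $\lambda\neq0$, we have $\langle Z,\lambda^3\rangle=0$ exactly when $\lambda$ divides $Z$. Hence every three-dimensional space of binary cubics is of the form $Z^\perp$, and *the roots of $Z$ are the points at which some nonzero member has a triple zero.*

For a ternary cubic form $Z\ne0$, let $A(Z)$ be the space of cubic forms $g$ such that $\langle Z|_L,g|_L\rangle=0$ on all projective lines $L$.

**Lemma 3** *i) $A(y_1y_2y_3)$ is spanned by $y_1^3,y_2^3,y_3^3,y_1y_2y_3$.*

*ii) Suppose that $Z$ is not a product of three independent linear forms and $\dim A(Z)\ge4$. Then either the members of $A(Z)$ have a common factor, or $\dim A(Z)=4$ and $A(Z)$ contains all cubic multiples of a nonzero quadratic form.*

*Proof.* Write $g=c+y_3q+y_3^2l+ky_3^3$ with binary forms $c,q,l$. On the line $y_3=ay_1+by_2$,
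$$\begin{aligned}
g_1&=c_1+aq_1+bq_0+a^2l_1+2abl_0+3ka^2b,\\
g_2&=c_2+aq_2+bq_1+2abl_1+b^2l_0+3kab^2,\\
g_3&=c_3+bq_2+b^2l_1+kb^3 .
\end{aligned}$$

i) The pairing equals $bg_1-ag_2=bc_1-ac_2+b^2q_0-a^2q_2+ab^2l_0-a^2bl_1$, and the result follows.

ii) For $Z=y_1^2y_3+y_1y_2^2$ the pairing is $3ag_3-bg_2+g_1$, that is,
$$c_1+(3c_3+q_1)a+(q_0-c_2)b+l_1(a^2+ab^2)+2(q_2+l_0)ab-q_1b^2+3ka^2b-l_0b^3 .$$
Thus $\dim A(Z)=2$ for this cubic.

Any $Z$ which is not a product of linear forms has a smooth point which is not a flex. Place it at $(1:0:0)$ with tangent $y_3=0$. After scaling, $\varepsilon^{-2}Z(y_1,\varepsilon y_2,\varepsilon^2y_3)$ tends to the cubic above. By semicontinuity $\dim A(Z)\le2$.

There remains the case $Z=Z(y_1,y_2)$. Then $g\in A(Z)$ means that $c,\lambda q,\lambda^2l,k\lambda^3\in Z^\perp$ for all binary linear forms $\lambda$. If $Z$ is a cube, its linear factor divides every such $g$. Otherwise $Z^\perp$ does not contain all multiples of any linear form. Hence $k=0$, $l=0$, and $q$ is subject to two independent conditions, so it is proportional to a fixed $q_*\neq0$. Then $A(Z)=Z^\perp+\mathbb Cy_3q_*$, which has the stated form. ■

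In Lemmas 4–9, $V$ is regular, has property (E), and $\dim V\ge4$. Corollary 1 is used without further mention.

Let $F(x)\in V^*$ be evaluation at $x$, and let $\Pi_L$ be the span of $F(L)$. The annihilator $K_L$ of $\Pi_L$ consists of the members vanishing on $L$. Call $L$ *full* if $\dim\Pi_L=\dim V_L=3$. Full chords form an open set, on which $\Pi_L$ is continuous.

Call $x$ *free* if there are three coplanar full chords through $x$, not necessarily distinct, such that
$$\Pi_{L_1}\cap\Pi_{L_2}\cap\Pi_{L_3}=\mathbb RF(x).\tag{4}$$
Condition (4) persists under small perturbations of the configuration, and it depends only on the restriction of $V$ to the plane of the chords. We show that a free point leads to a) or d), while the absence of free points leads to Theorem 1.

**Lemma 4** *If (1) holds near a free point, then it holds on $X$.*

*Proof.* Define the polynomial map $\Phi:\mathbb R^n\to V^*$ by $\Phi(y)(f)=p_f(y)$. Take a ball $B$ of free points on which $\Phi=rF$ and $r\ne0$. On a line meeting $B$, the values of $\Phi$ span $\Pi_L$. Therefore on every line they span at most three dimensions.

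Consider the lines through $y$ with directions $u,v,\alpha u+\beta v$. Require that the three spans have dimension three and intersect in dimension at most one. This is a Zariski open condition on $(y,u,v,\alpha,\beta)$, and it is nonempty by (4). So, for a dense set of $y\in X$, it is satisfied by three lines which all meet $B$. Both $F(y)$ and $\Phi(y)$ lie in the intersection, whence $\Phi(y)=r(y)F(y)$. ■

**Lemma 5** *If $n=2$ and $\dim V\ge5$, then every chord has degree at most two.*

*Proof.* Take any point of $X$ as origin. There are independent $f_1,f_2\in V$ vanishing at $0$ together with their gradients. On a chord through $0$, the restrictions with a double zero at $0$ span at most one dimension. Hence
$$f_2(t,st)=\rho(s)f_1(t,st)$$
on the dense open set of slopes $s$ for which $f_1(t,st)\not\equiv0$. The function $\rho$ is $C^1$ and is constant on no interval. By density it suffices to treat a chord $L$ with $\rho'(s)\ne0$. Such a chord is full.

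Make $L$ the first axis, and choose $h\in V$ with $h(0)=0$ and $\nabla h(0)=(0,1)^T$. Subtracting multiples of $f_1$, we may assume $f_2,h\in K_L$. The function $\partial_2f_2(t,0)$ vanishes at $0$, but not identically, since $t\,\partial_2f_2(t,0)=\rho'(0)f_1(t,0)$. Since $\partial_2h(0)=1$, the functions $\partial_2f_2(t,0)$ and $\partial_2h(t,0)$ span a two-dimensional space $U$.

Let $k_1,k_2,k_3\in V$ restrict to a basis of $V_L$, and let $f\in K_L$. On the chord $x_2=\varepsilon(\alpha+\beta x_1)$, with $\varepsilon$ small, we have $f=\sum c_i(\varepsilon)k_i$. Interpolation at three points shows that the $c_i$ are $C^1$, and $c_i(0)=0$. Differentiating at $\varepsilon=0$ gives
$$(\alpha+\beta t)\,\partial_2f(t,0)\in V_L .$$
So $U$ and $tU$ lie in the three-dimensional space $V_L$, and there is a nonzero $g\in U$ with $tg\in U$. Then $g,tg,t^2g$ is a basis of $V_L$. Since $1\in V_L$, we have $1/g\in\mathcal P_2$. ■

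**Lemma 6** *If $n=2$, $\dim V=4$ and a free point exists, then either every chord has degree at most two, or d) holds.*

*Proof. Step 1: $F$ is $C^\infty$ on the open set of free points.* Let $v_1,v_2,v_3$ be the directions in (4). Choose small $t_{jk}\ne0$ such that the vectors $F(x+t_{jk}v_j)$, $k=1,2,3$, span $\Pi_{L_j}$. By (4), locally in $(x,v_1,v_2,v_3)$, the vector $F(x)$ is a smooth function of these nine vectors. If $F$ is $C^m$ on the free points, $m\ge1$, it follows that
$$DF(x)=\sum_{j,k}H_{jk}(x,v_1,v_2,v_3)\,DF(x+t_{jk}v_j),\qquad H_{jk}\in C^m .$$
Integrate against a smooth bump function of $(v_1,v_2,v_3)$ with integral one. In the term $(j,k)$, replace the variable $v_j$ by $z=x+t_{jk}v_j$. The integrand is now $C^m$ in $x$, so $F$ is $C^{m+1}$.

*Step 2: the degree is at most three.* For free $x$, let $f_x$ span the members of $V$ vanishing at $x$ together with their gradient; locally $f_x$ can be chosen smooth in $x$. Put $q_x(v)=v^T\nabla^2f_x(x)v$.

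If $q_x=0$ on an open set, differentiating the defining relations shows that the derivatives of $x\mapsto f_x$ are multiples of $f_x$. Then $f_x$ vanishes on an open set, which is impossible. So there is a ball $B$ of free points with $q_x\ne0$.

For $x\in B$, take $h_1,h_2\in V$ vanishing at $x$, with the coordinate vectors as gradients there. Put
$$h_v=v_1h_2-v_2h_1,\qquad c_x(v)=v^T\nabla^2h_v(x)v .$$
If $q_x(v)\ne0$, the chord through $x$ with direction $v$ is full, and $K_L$ is spanned by
$$q_x(v)h_v-c_x(v)f_x.\tag{5}$$
By (4) and continuity, the vectors (5) span three dimensions. In particular, $q_x$ *does not divide* $c_x$.

Take $x$ as origin, and let $G(a,b)$ be a smooth local generator of $K_L$ for the full chord $x_2=a+bx_1$. The point $(t,a+bt)$ lies on all the chords with parameters $(a-st,b+s)$. So $F(t,a+bt)$ annihilates $G$, $\partial G$ and $\partial^2G$, where $\partial=\partial_b-t\partial_a$. Consequently
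$$G\wedge\partial G\wedge\partial^2G\in{\textstyle\bigwedge^3}V\cong V^*$$
is a multiple of $F(t,a+bt)$. It is a polynomial of degree at most three in $t$. It is nonzero at $a=t=0$ for generic $b$, because the polynomial curve (5) spans three dimensions.

Thus all chords near some chord through $x$ have degree at most three. Lemmas 2 and 4 give (1) on $X$ with $d=3$. We may assume that some $p_f$ has degree three, and that $r\neq0$ on $B$.

*Step 3: triple zeros lie on a fixed cubic.* Let $\widehat{\mathcal C}$ be the complex span of the $p_f$, homogenized to degree three. Its members have no common factor. Its restriction to a complex line has dimension at most three, with equality for generic lines. When equality holds, write the restriction as $Z_L^\perp$.

No $Z_L$ has a root $x\in B$. Otherwise the vanishing orders at $x$ along $L$ would be exactly $0,1,3$, so the direction $v$ of $L$ would satisfy $q_x(v)=c_x(v)=0$. If the direction is real, order three contradicts Lemma 1. If it is not real, $\bar v$ is a second common root, and $q_x$ divides $c_x$.

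The set of all roots of all the $Z_L$ is constructible and misses $B$. It therefore lies in a curve, with irreducible components $Y_j=0$. Let $m_j$ be the generic multiplicity of $y$ as a root of $Z_L$, taken over the irreducible surface of pairs $(y,L)$ with $y\in L$ and $Y_j(y)=0$. A generic line meets the curve transversally, and only in generic pairs. Hence, for generic $L$, the form $Z_L$ is proportional to $Z|_L$, where $Z=\prod Y_j^{m_j}$. Thus $Z$ is a cubic and $\widehat{\mathcal C}\subset A(Z)$.

*Step 4: conclusion.* The first alternative of Lemma 3 ii) is excluded, since there is no common factor. In the second, $K_L$ would be generated, for full $L$, by a fixed quadratic form times the equation of $L$. These generators span only two dimensions for the lines through a point, contrary to (4).

So $Z=\xi_1\xi_2\xi_3$ with independent factors, and $\widehat{\mathcal C}$ is spanned by (3). Conjugation permutes the factors up to scalars, which gives the two real forms. The functions (3) have no common zero, so by (1) the polynomial $r$ has no zero in $X$. Finally, at a zero of $\xi_i$ in $X$, the function $\operatorname{Re}\xi_i^3/r$ would violate Lemma 1 iii) along a generic chord. ■

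**Lemma 7** *If a free point exists, then a) or d) holds.*

*Proof.* On all planes close to the plane in (4), the restriction of $V$ has a free point, and hence has dimension at least four. By Lemmas 5 and 6, their chords have degree at most three. Lemmas 2 and 4 give (1) on $X$ with $d=3$.

Suppose first that all $p_f\in\mathcal P_2$. Assume $r(y)=0$ for some $y\in X$, and put $\alpha(z)=\nabla r(y)^T(z-y)$. For $f(y)=0$, a second order expansion of (1) gives
$$p_f(z)=\alpha(z)\,\nabla f(y)^T(z-y).$$
Thus $\alpha\ne0$, and $rf=0$ on $\{\alpha=0\}$. By regularity $y$ is an isolated common zero of these $f$, so $\alpha$ divides $r$. It then divides every $p_f$, a contradiction. Hence, after a change of sign, a) holds.

Suppose now that some $p_f$ has degree three. By the last part of the proof of Lemma 2, generic chords do not have degree at most two. So there is an open set of real planes $\Sigma$ on which the restricted numerators have no common factor and are of type (3). If $n=2$ we are done. We show that $n\ge3$ is impossible.

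Homogenize the map $\Phi$ of Lemma 4, and let $\Delta_\Sigma$ be the complex triangle $\xi_1\xi_2\xi_3=0$ of $\Sigma$. Let $Y\subset\mathbb{CP}^n$ be the algebraic set of points $y$ such that
$$\Phi(y),\ \partial_v\Phi(y),\ \partial_v^2\Phi(y)\quad\text{are linearly dependent}\tag{6}$$
for all $v$. For a full chord $L\subset\Sigma$, the roots of $Z_L$ are the points where its complex line meets $\Delta_\Sigma$. The other points of that line are not in $Y$, so $Y$ is a proper subset.

A root $y$ of $Z_L$ lies on $\Delta_{\Sigma'}$ for every nearby real plane $\Sigma'\supset L$. On a generic line of $\Sigma'$ through $y$, one of the cubes in (3) has a triple zero at $y$. So (6) holds for all $v$ in $\Sigma'$. These $v$ are Zariski dense as $\Sigma'$ varies, so $y\in Y$. Varying $L$ gives $\Delta_\Sigma\subset Y$.

By Bertini's theorem, the only components of $Y$ whose generic plane section contains a line are hyperplanes. Hence three fixed independent hyperplanes $\xi_i=0$ cut out $\Delta_\Sigma$ for a Zariski dense set of planes. Complete $\xi$ to homogeneous coordinates $(\xi,\eta)$. Then $p_f(\xi,M\xi)$ lies in the span of (3) for every matrix $M$.

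Differentiating in $M$, we find that $q=\partial_{\eta_j}p_f(\xi,M\xi)$ has all three multiples $\xi_iq$ in that span. This gives
$$q\in\operatorname{span}\{\xi_1^2,\xi_2\xi_3\}\cap\operatorname{span}\{\xi_2^2,\xi_1\xi_3\}=\{0\}.$$
So the $p_f$ depend only on $\xi$, and the gradients of the ratios $p_f/r$ span at most two dimensions. This contradicts regularity. ■

**Lemma 8** *If no point is free, there are a subspace $U\subset V$ of codimension one and a ball $B\subset X$ such that $\dim U_L\le2$ for every chord meeting $B$.*

*Proof.* We may assume that full chords exist. Let $x$ lie on one, and let $\Gamma$ be the open cone of directions of full chords through $x$. By regularity, $DF(x)$ embeds $\mathbb R^n$ in $V^*/\mathbb RF(x)$. For $v\in\Gamma$, the image $S_v$ of $\Pi_L$ in this quotient is two-dimensional and contains $v$. We claim that all the $S_v$ share a nonzero vector.

Let $\Lambda\subset\mathbb R^n$ be a two-dimensional subspace meeting $\Gamma$. Since $x$ is not free, any three of the $S_v$ with $v\in\Lambda\cap\Gamma$ share a nonzero vector. Hence all of them share a vector $e_\Lambda\ne0$. This proves the claim for $n=2$. In general it shows that the $S_v$ meet pairwise, so they either share a nonzero vector or lie in a three-dimensional space. We are left with the case $n=3$ and $S_v\subset\mathbb R^3$.

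If $e_\Lambda\in\Lambda$, then by continuity $S_v=\Lambda$ for all $v\in\Lambda\cap\Gamma$. In particular $S_v=S_u$ whenever $v\in S_u\cap\Gamma$. Fix $u\in\Gamma$ and $\Lambda\ni u$ with $\Lambda\ne S_u$, so that $e=e_\Lambda\notin\Lambda$. Every $v$ near $u$ lies in $\operatorname{span}\{u',e\}=S_{u'}$ for some $u'\in\Lambda\cap\Gamma$. Hence $S_v=\operatorname{span}\{v,e\}$ for $v$ near $u$.

Any $v\in\Gamma$ not parallel to $e$ lies in some $\Lambda'$ which passes near $u$ and misses $e$. Then $e_{\Lambda'}$ is parallel to $e$, so $e\in S_v$. The claim is proved.

Thus there is a two-dimensional space $M_x\ni F(x)$ contained in $\Pi_L$ for all full chords through $x$. If $x,y$ are joined by a full chord, then $M_x\cap M_y\ne\{0\}$. Choose disjoint balls $B_1,B_2,B$ along a full chord such that every chord meeting two of them is full. Take $x_i\in B_i$ with $F(x_2)\notin M_{x_1}$, and write $M_{x_1}\cap M_{x_2}=\mathbb Ro$.

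Since $\dim V\ge4$, we have $F(x)\notin M_{x_1}+M_{x_2}$ for a dense set of $x\in B$. For these $x$, the space $M_x$ meets both $M_{x_i}$ and is not contained in their sum, so it contains $o$. By continuity, $o\in\Pi_L$ for every full chord meeting $B$. Then $U=\ker o$ has the required property. ■

**Lemma 9** *The space $U$ of Lemma 8 equals $wE$, where $E$ is a subspace of $\mathcal P_1$ and $w$ is positive and continuous on $X$. Moreover, $w$ is $C^1$ off the common zeros of $E$.*

*Proof.* Take $x\in B$ at which not all members of $U$ vanish. For $f\in U_x=\{f\in U:f(x)=0\}$ put $\ell_f(y)=\nabla f(x)^T(y-x)$. By regularity $\ell_g\ne0$ for some $g\in U_x$. On each chord through $x$ the space $U_x$ has dimension at most one, so
$$f\ell_g=g\ell_f\quad\text{on }X\qquad\forall f\in U_x .$$
Thus $f=w\ell_f$, with $w=g/\ell_g$, wherever $\ell_g\ne0$.

Choose $x'\in B$ with $g(x')\ell_g(x')\ne0$, and define $\ell'_f$ for $f\in U_{x'}$ in the same way. Since $\dim U\ge3$, there is a nonzero $k\in U_x\cap U_{x'}$. From $k=w\ell_k$ we get $\ell'_k=w(x')\ell_k\neq0$. The identity $f\ell'_k=k\ell'_f$ then gives $f=w\ell'_f/w(x')$ for $f\in U_{x'}$. As $U=U_x+U_{x'}$, we obtain $U=wE$ on a dense set. This identity extends $w$ to a $C^1$ function off the common zeros of $E$.

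If $w(y)=0$ at such a point, then $U=\{f\in V:f(y)=0\}$. All gradients at $y$ are then parallel to $\nabla w(y)$, contrary to regularity.

Since $\dim E\ge n$, the space $E$ has at most one common zero $x_0$. If $x_0\in X$, the components of $h(y)=w(y)(y-x_0)$ span $U$. Every nonzero vector is an eigenvector of $Dh(x_0)$, so $Dh(x_0)=cI$, and $c\ne0$ by regularity. Hence $w(y)\to c$ as $y\to x_0$. Thus $w$ is continuous and has no zero, and we may take it positive. ■

*Proof of Theorem 2.* ⇒) By Lemma 7 we may assume that no point is free. Lemmas 8 and 9 give $V=w(E+\mathbb R\varphi)$ with $\varphi$ continuous. Since $1\in V$, the function $\psi=1/w$ belongs to $E+\mathbb R\varphi$.

The chords on which $E$ restricts to all affine functions are dense. On them $\varphi$ is convex or concave by Lemma 1, and by continuity the same holds on every chord. We may therefore apply Theorem 1. If $\varphi=p/\ell$ we obtain a), with $r=\ell\psi$. If $\varphi=a\pm\sqrt D$ we obtain c).

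Otherwise we may take $\varphi$ convex. On a full chord $V_L=\operatorname{span}\{1,t,\varphi\}/\psi$, so $\psi$ and $\varphi$ are $C^1$ there and $\varphi$ is not affine. Lemma 1 shows that $\varphi$ is strictly convex on that chord, which is b).

⇐) We check Lemma 1 iii) on each chord. In case a), a nonzero numerator with a double zero is $c(t-t_0)^2$.

In cases b) and c), regularity settles the chords with $\dim V_L=2$. On the others $V_L=\operatorname{span}\{1,t,\varphi\}/\psi$, with $\varphi$ strictly convex or strictly concave. For $\varphi=\sqrt D$ this holds because $4D^{3/2}\varphi''=2DD''-D'^2$ is constant along the chord.

In case d), Lemma 3 i) shows that the restricted numerators are orthogonal to $\xi_1\xi_2\xi_3|_L$, which has no root in $X$. So a nonzero one has no triple zero in $X$. ■

## 4 Particular cases

### 4.1 Spaces containing the affine functions

When linear terms may be added freely, regularity is automatic and we obtain a converse of the equivalence in [5].

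**Corollary 2** *A linear space $V$ with $\mathcal P_1\subset V\subset C^1(X)$ has property (E) if and only if one of the following conditions holds:*

*i) there is an affine function $b^Tx+b_0$, positive on $X$, such that every member of $V$ has the form*
$$\frac{\frac12x^TQx+q^Tx+q_0}{b^Tx+b_0};$$

*ii) $V=\mathcal P_1+\mathbb R\varphi$, where $\varphi$ is affine or strictly convex on each chord;*

*iii) $V=\mathcal P_1+\mathbb R\sqrt D$, where $D\in\mathcal P_2$ is positive on $X$.*

*Proof.* Sufficiency is checked as in Theorem 2. If $\dim V\ge n+3$, only case a) of that theorem is possible. Then $rx_i\in\mathcal P_2$ shows that $r$ is affine. Otherwise $V=\mathcal P_1+\mathbb R\varphi$, and the result follows from Lemma 1 and Theorem 1. ■

### 4.2 Spaces of large dimension

**Corollary 3** *A regular space with property (E) has dimension at most $(n+1)(n+2)/2$. If its dimension is at least $n+3$, it is contained in $\mathcal P_2/r$ for some $r\in\mathcal P_2$ positive on $X$. No such space $\mathcal P_2/r$ is contained in a larger subspace of $C^1(X)$ with property (E).*

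*Proof.* The spaces in b), c) and d) have dimension at most $n+2$, and any space containing $\mathcal P_2/r$ is regular. ■

The threshold $n+3$ is sharp for every $n$, as $\mathcal P_1+\mathbb R\,e^{\|x\|^2}$ shows.

### 4.3 The exceptional spaces

**Example 1** Take $r=1$ and $(\xi_1,\xi_2,\xi_3)=(x_1,x_2,1)$ in case d). Up to constants this gives the functions
$$\alpha x_1^3+\beta x_2^3+\gamma x_1x_2$$
on the positive quadrant. The choice $(x_1+ix_2,\,x_1-ix_2,\,1)$ gives
$$\alpha(x_1^3-3x_1x_2^2)+\beta(3x_1^2x_2-x_2^3)+\gamma(x_1^2+x_2^2)$$
on any open convex set missing the origin. In both families, quasiconvexity on a relatively open convex subset implies pseudoconvexity. By Corollary 2, both lose this property when arbitrary linear terms are allowed.

### 4.4 The role of the assumptions

**Example 2** The only regular spaces not covered by Theorem 2 have $n=2$ and dimension three, and there the list is incomplete. The span of $1,e^{x_1},e^{x_2}$ has property (E) by Lemma 1 ii). It contains non-algebraic functions, which excludes a), c) and d). No ratio of two independent members is rational, which excludes b).

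**Example 3** Regularity cannot be omitted. Let $\beta(s)=e^{-1/(1-s)}\sin\frac1{1-s}$ for $s<1$, and $\beta(s)=0$ otherwise. Let $V$ be spanned by the constants and infinitely many translates of $\beta(\|x\|^2)$ with disjoint supports. If a member is quasiconvex and nonconstant on an open segment, the oscillations force that segment to lie in the interior of one support. There every critical point of the restriction is a strict local extremum. So this infinite dimensional space has property (E).

**Example 4** Convex sets of lower dimension must be admitted in (E). Let $f$ be nonconstant, harmonic and quasiconvex on an open convex set. At each point $x$ we have $f\ge f(x)$ on a half-ball centred at $x$, so $\nabla f(x)\ne0$ by Hopf's lemma. A differentiable quasiconvex function without critical points on an open convex set is pseudoconvex [2]. Hence, if only open sets were tested, the infinite dimensional space of harmonic functions would qualify.
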